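# Sample Complexity of Safe Control of Linear Systems with a Convex Prior and Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds, from above and below, the number of experiments needed to learn a certified safe controller. The system is linear, with $n$ states, $m$ bounded inputs, a polytopic safe set and arbitrary disturbances in a zonotope. The prior is a convex set of models, each of which admits its own safe gain when the disturbance set is enlarged by a factor $\kappa$. An experiment is one transition from a state chosen by the learner. For $\kappa>3$, closed-loop experiments selected through the prior certify a safe gain, and their number depends on the inputs and the unknown parameters only through the logarithm of a signal-to-noise bound $R$. It is $O(n^2\log R)$ times the number of points needed to approximate the safe set within a fixed factor below $(\kappa-1)/2$. For every symmetric safe set, the corresponding number for the factor $\kappa-1$ is a worst-case lower bound. A second algorithm, which couples open-loop and closed-loop learning, never leaves the safe set and needs no initial controller. Its bound has the dimension of the prior in place of $n^2$ and one more logarithm. Given an initial robust gain and a larger constant margin, a variant runs along a single trajectory. For $\kappa<3$, learning can be impossible. Dropping convexity, or fixing the experiments in advance, can force a number of experiments exponential in $m$.

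## I. Introduction

A controller can be learned from data in two ways. Indirect methods bound the open-loop model and then design robustly. Direct methods work with the closed loop [2], which has $n^2$ entries however many inputs there are. It is therefore natural to expect direct learning to need less data, and noise-free data can indeed suffice for stabilization without identifying the system [3].

Conditions for robust invariance from noisy data are given in [4], and prior knowledge is added to data-based design in [5]. Modares et al. [1] combine prior knowledge, closed-loop learning and set-membership identification by means of constrained matrix zonotopes. Their simulations show that the combination tolerates more noise as data accumulate. They identify two obstacles to a convergence theory: the available rates [6], [7] require disturbances that visit the boundary of their set, and rich data must be collected without losing safety. Two questions remain. How much data does a safety certificate require when the disturbance is only known to be bounded? Does combining the two kinds of learning reduce that amount?

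Existing results suggest a pessimistic answer. Worst-case identification can take exponentially many samples in the number of parameters [8], [9], as can finding a good action of a linear model with bounded errors [10], [11]. Recent work on experiment design addresses identification [12], or predetermined experiments for scalar stabilization [13]. Safe one-step experiments are studied in [14], with identification as the goal. The controllers of [15] handle arbitrary bounded disturbances but allow finitely many violations.

This paper answers both questions when every model in a convex prior admits its own safe gain with a disturbance margin $\kappa$. No gain has to work for the whole prior. The results are as follows.

1. With state resets and $\kappa>3$, the cost of learning is governed by the closed loop (Theorem 1). Up to a factor $O(n^2\log R)$ and a factor of about two in the margin, its worst case is an approximation number of the safe set, for every symmetric safe set (Corollary 1). The usual rank condition, which needs $n+m$ samples, is unnecessary.
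2. In the same setting, all experiments can be made safe at a price linear in the dimension of the prior, up to logarithms (Theorem 2). With an initial robust gain and a larger constant margin, resets can be dropped, and the certificate is replaced by a bound on the number of steps that miss the target (Theorem 3).
3. The threshold $3$ is sharp and convexity is essential (Theorem 5). On an explicit family, the unified algorithm takes polynomially many experiments and every predetermined design takes exponentially many (Theorem 6).

The minimax step behind Theorem 1 is that of Blackwell approachability [16], combined with dual cutting planes as in [17]. A related interchange shows that gain scheduling and robust stabilization coincide for convex model sets in continuous time [18]. Keeping a model until it is falsified is a classical idea, also used in [15]. To our knowledge, the resulting sample bounds for safe control are new. We count experiments and make no claim about running time.

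**Notations and Definitions.** We write $\langle M,F\rangle=\operatorname{tr}(M^\top F)$. Sums of sets are Minkowski sums, and $\operatorname{conv}(\pm X)$ is the convex hull of $X\cup(-X)\cup\{0\}$. The norm with unit ball $W$ is $\|\cdot\|_W$. The coordinate vectors are $e_i$, and $\mathbf 1$ is the vector of ones.

**Definition 1.** A *(matrix) zonotope* is an affine image of a cube in a space of vectors (matrices). A *constrained matrix zonotope* (CMZ) is an affine image of the intersection of a cube with an affine subspace. Every polytope of matrices is a CMZ.

**Definition 2.** For $\gamma\ge1$, a finite set $X\subset S$ is a *$\gamma$-test set* of $S$ if $S\subset\gamma\operatorname{conv}(\pm X)$. The smallest size of such a set is $N_S(\gamma)$.

## II. Test Sets and Volume Bounds

This section collects four geometric tools.

**Lemma 1.** Let $v_1,\dots,v_T\in[-1,1]^k$, $\eta>0$ and $T<\frac12e^{k\eta^2/2}$. Then some $s\in\{\pm1\}^k$ satisfies $|s^\top v_t|<\eta k$ for all $t$.

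*Proof:* For uniformly random $s$, Hoeffding's inequality bounds the probability of each violation by $2e^{-k\eta^2/2}$. Apply the union bound. ∎

**Lemma 2.** Let $S\subset\mathbb R^n$ be a full-dimensional polytope. Its vertices form a $1$-test set, $N_S(\sqrt n)\le n^2$, and

$$N_S(\gamma)\le n^2\gamma^{16n/\gamma^2}\qquad(\gamma\ge3).$$

If $S=[-1,1]^n$, then $N_S(\gamma)\ge\frac12e^{n/(2\gamma^2)}$.

*Proof:* The upper bounds follow Barvinok's lifting argument [19]. By separation, $X$ is a $\gamma$-test set if and only if $\max_S|\ell|\le\gamma\max_X|\ell|$ for all linear $\ell$.

The homogeneous polynomials of degree $k$ form a space of dimension $D=\binom{n+k-1}{k}\le(e(1+n/k))^k$. The Kiefer–Wolfowitz theorem [20] gives a probability measure $\mu$ on at most $D(D+1)/2$ points of $S$ such that $\max_Sp^2\le D\int p^2d\mu$ for all these polynomials. Taking $p=\ell^k$ yields $N_S(D^{1/(2k)})\le D^2$.

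The case $k=1$ covers $\gamma\ge\sqrt n$. For $3\le\gamma<\sqrt n$, take $k=\lceil4n/\gamma^2\rceil$. Then $D\le(e(1+\gamma^2/4))^k\le\gamma^{2k}$, so $D^2\le\gamma^{4+16n/\gamma^2}\le n^2\gamma^{16n/\gamma^2}$.

For the cube, apply Lemma 1 with $\eta=1/\gamma$ and take $\ell(x)=s^\top x$. ∎

**Lemma 3.** Let $P_1\supset\dots\supset P_{j+1}$ be compact convex sets, and work in the affine hull of $P_1$, of dimension $d\ge1$. Suppose that $P_{j+1}$ contains a translate of $\tau P_1$ with $\tau>0$. Suppose also that, for each $i\le j$, the centroid of $P_i$ is not interior to $P_{i+1}$. Then $j\le2.2\,d\ln(1/\tau)$.

*Proof:* By Grünbaum's theorem [21], each side of a hyperplane through the centroid holds at least $1/e$ of the volume. Hence $\tau^d\le(1-1/e)^j$. ∎

The last lemma applies the determinant argument for the eluder dimension [22] to tensor powers.

**Lemma 4.** Let $\gamma\ge5$, $R\ge1$ and $b=\log_2(\gamma R)$. Let $k$ be an integer with $k\ge\max\{8q/\gamma^2,\ 6+2\log_2b\}$. Suppose that $z_1,\dots,z_E\in\mathbb R^q$ and linear functionals $\ell_1,\dots,\ell_E$ satisfy

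$$\ell_i(z_i)\ge\gamma,\qquad|\ell_i(z_j)|\le1\ \ (j<i),\qquad|\ell_i(z_j)|\le R\ \ (\text{all }i,j).$$

Then $E\le\gamma^{2k}-1$.

*Proof:* Otherwise, truncate the sequence to $E=\lfloor\gamma^{2k}\rfloor$. The vectors $\phi_i=z_i^{\otimes k}$ span a space of dimension $D\le(e(1+\gamma^2/8))^k\le(\gamma^2/2)^k$, so $E\ge2^kD$. On this space define

$$V_i=\frac1{ER^{2k}}\sum_{j=1}^E\phi_j\phi_j^\top+\sum_{j\le i}\phi_j\phi_j^\top.$$

The functional $\psi=\ell_i^{\otimes k}$ satisfies $\psi^\top V_{i-1}\psi\le i\le E$ and $\psi^\top\phi_i\ge\gamma^k$. By Cauchy–Schwarz, $\phi_i^\top V_{i-1}^{-1}\phi_i\ge1$, so $\det V_i\ge2\det V_{i-1}$. Therefore $2^E\le(1+ER^{2k})^D$, which gives $E\le3kbD$.

However, $2^{k/2}\ge8b$ and $2^{k/2}\ge k$, so $E\ge8kbD$. This is a contradiction. ∎

## III. Problem Formulation

Consider the system

$$x^+=A^*x+B^*u+w=\theta^*z+w,\qquad w\in W,\tag{1}$$

where $z=(x,u)\in\mathbb R^{n+m}$ and $\theta^*=[A^*\ B^*]$ is unknown. No statistical assumption is made on $w$.

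**Assumption 1.** The safe set $S$ is a polytope with $0$ in its interior. The input set $U$ is compact, convex and contains $0$. The disturbance set $W$ is a full-dimensional zonotope centered at $0$.

**Assumption 2.** The matrix $\theta^*$ belongs to a known compact convex set $\Theta$, such as a CMZ. Its affine dimension is $d\le n(n+m)$.

Fix a contraction factor $\lambda\in(0,1]$. For $\theta=[A\ B]$, write $F(\theta,K)=A+BK$, and define

$$\mathcal K=\{K:KS\subset U\},\qquad\mathcal C_\kappa=\{F:FS+\kappa W\subset\lambda S\}.$$

Both sets are compact and convex. The condition $F(\theta,K)\in\mathcal C_1$ says that $S$ is $\lambda$-contractive, and hence robustly invariant, under $u=Kx$.

**Assumption 3 (margin $\kappa\ge1$).** For every $\theta\in\Theta$ there is a $K\in\mathcal K$ with $F(\theta,K)\in\mathcal C_\kappa$.

Assumption 3 is a quantitative counterpart, for safety, of asking every prior model to be stabilizable. The gain may depend on the model.

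An *experiment* selects $z_t\in S\times U$, possibly using earlier outcomes, and observes $x_t^+$ from (1). The models consistent with the prior and the data form the set

$$\Sigma=\{\theta\in\Theta:\ x_t^+-\theta z_t\in W\text{ for all }t\}.$$

**Problem 1: Certified Safe Control Design.** Perform experiments and return $K\in\mathcal K$ such that $F(\theta,K)\in\mathcal C_1$ for all $\theta\in\Sigma$.

Learners are deterministic and know $S,U,W,\Theta,\lambda,\kappa$. The cost of a learner is its largest number of experiments over all $\theta^*\in\Theta$ and all disturbances. Any $\theta\in\Sigma$ could have produced the data, so a learner that is always correct for the true system also solves Problem 1.

Let $R\ge1$ bound $\|\theta z\|_W$ over $\theta\in\Theta$ and $z\in S\times U$. Equip closed-loop matrices with the norm $\|F\|=\max_{x\in S}\|Fx\|_W$. Then $\|F(\theta,K)\|\le R$ on $\Theta\times\mathcal K$. For a $\gamma$-test set $X$, the definitions give

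$$\|F\|\le\gamma\max_{x\in X}\|Fx\|_W,\tag{2}$$

$$C\in\mathcal C_\kappa,\quad\|F-C\|\le\kappa-1\quad\Longrightarrow\quad F\in\mathcal C_1.\tag{3}$$

## IV. Closed-Loop Learning Guided by Prior Knowledge

In this section, the prior decides which closed loops to measure. It need not provide a safe gain. It does provide a gain that meets any single linear consequence of safety for all models at once.

Let $\mathcal C=\{C\in\mathcal C_\kappa:\|C\|\le R\}$.

**Lemma 5.** Under Assumptions 1–3, for every $M\in\mathbb R^{n\times n}$ there are $K\in\mathcal K$ and $C\in\mathcal C$ such that

$$\langle M,F(\theta,K)-C\rangle\le0\qquad\text{for all }\theta\in\Theta.\tag{4}$$

*Proof:* The left side is affine in $\theta$ for fixed $(K,C)$, and affine in $(K,C)$ for fixed $\theta$. Both $\Theta$ and $\mathcal K\times\mathcal C$ are compact and convex. By Assumption 3, each $\theta$ has a pair with $F(\theta,K)=C$, so the max–min value is at most zero. By the minimax theorem, so is the min–max value. ∎

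The gains from Lemma 5 may all be unsafe. Algorithm 1 selects a short list of them whose convex hull contains a safe gain. Only convex combinations are used, so measurement errors are never amplified.

> **Algorithm 1: Prior-Guided Closed-Loop Learning**
>
> **Inputs:** a $\gamma$-test set $X$ and $\varepsilon>0$. Let $P_1\subset\mathbb R^{n\times n}$ be the unit ball of the norm dual to $\|\cdot\|$. For $j=1,2,\dots$:
>
> 1. Let $M_j$ be the centroid of $P_j$. Choose $(K_j,C_j)$ satisfying (4) for $M_j$.
> 2. Run the experiments $(x,K_jx)$ for $x\in X$.
> 3. Choose any $\theta_j\in\Theta$ consistent with them, and set $G_j=F(\theta_j,K_j)-C_j$.
> 4. If convex weights $\mu_1,\dots,\mu_j$ satisfy $\|\sum_i\mu_iG_i\|\le\varepsilon$, return $K=\sum_i\mu_iK_i$.
> 5. Otherwise, set $P_{j+1}=\{M\in P_j:\langle M,G_j\rangle\ge0\}$.

**Theorem 1.** Let Assumptions 1–3 hold with $\kappa\ge1+2\gamma+\varepsilon$, where $\gamma\ge1$ and $\varepsilon>0$. With a smallest $\gamma$-test set, Algorithm 1 solves Problem 1 using at most

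$$\Big(1+2.2\,n^2\ln\big(1+2R/\varepsilon\big)\Big)\,N_S(\gamma)\tag{5}$$

experiments, for every $m$ and $d$.

*Proof:* We first prove correctness. Let $\theta\in\Sigma$. Both $\theta$ and $\theta_i$ explain the data of round $i$, so their predictions at each $(x,K_ix)$, $x\in X$, differ by an element of $2W$. By (2),

$$\|F(\theta,K_i)-F(\theta_i,K_i)\|\le2\gamma.$$

Since $F$ is affine in the gain,

$$F(\theta,K)-\sum_i\mu_iC_i=\sum_i\mu_i\big(F(\theta,K_i)-F(\theta_i,K_i)\big)+\sum_i\mu_iG_i.$$

The right side has norm at most $2\gamma+\varepsilon\le\kappa-1$. Convexity gives $K\in\mathcal K$ and $\sum_i\mu_iC_i\in\mathcal C_\kappa$. Hence $F(\theta,K)\in\mathcal C_1$ by (3).

We now count the rounds. Suppose that round $j$ does not terminate. Then $\operatorname{conv}\{G_1,\dots,G_j\}$ is at distance greater than $\varepsilon$ from the origin. By separation, some $M^\circ\in P_1$ satisfies $\langle M^\circ,G_i\rangle>\varepsilon$ for all $i\le j$.

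Put $\tau=\varepsilon/(\varepsilon+2R)$. Since $\|G_i\|\le2R$, every $M\in P_1$ satisfies

$$\langle(1-\tau)M^\circ+\tau M,G_i\rangle\ge(1-\tau)\varepsilon-2R\tau=0.$$

Thus $P_{j+1}\supset(1-\tau)M^\circ+\tau P_1$.

Because $\theta_i\in\Theta$, inequality (4) gives $\langle M_i,G_i\rangle\le0$. Also $G_i\ne0$, so $M_i$ is not interior to $P_{i+1}$. Lemma 3 yields $j\le2.2\,n^2\ln(1+2R/\varepsilon)$. Each round uses $N_S(\gamma)$ experiments, which proves (5). ∎

**Remark 1.** If $\kappa\ge2+2\sqrt n$, Lemma 2 reduces (5) to $O(n^4\ln(1+R))$. For large $m$, the data then cannot have full row rank, yet the gain is certified and respects the input bounds.

**Remark 2.** The proof uses only that the closed loop is affine in the model and in the gain separately. It therefore applies to $x^+=A\varphi(x)+Bu+w$ with $u=K\varphi(x)$, where $\varphi$ is continuous and $\varphi(S)$ spans $\mathbb R^q$. One uses $\varphi(S)$ as the domain of $F$ and $K$ throughout, including in Assumption 3. The bound becomes (5) with $nq$ and $N_{\varphi(S)}(\gamma)$ in place of $n^2$ and $N_S(\gamma)$.

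## V. Unifying Direct and Indirect Learning for Safe Exploration

The experiments of Algorithm 1 start in $S$, but their successors may leave it. To prevent this, we let open-loop learning propose a model and closed-loop learning test its gain at increasing amplitudes. Each amplitude certifies the safety of the next.

For $\varepsilon\in(0,1]$, set $L=1+\lceil\ln R/\ln(1+\varepsilon)\rceil$ and $r_l=(1+\varepsilon)^{l-L}$. Then $r_1\le1/R$ and $r_L=1$. A sample *rejects* $\theta$ if $\|x^+-\theta z\|_W>1+2\varepsilon$.

> **Algorithm 2: Unified Learning with Safe Experiments**
>
> **Inputs:** a $\gamma$-test set $X$ and $\varepsilon$. For $j=1,2,\dots$:
>
> 1. *Open-loop step.* Let $\Theta_j$ be the set of models in $\Theta$ that no sample has rejected, and let $\theta_j$ be its centroid. Choose $K_j\in\mathcal K$ with $F(\theta_j,K_j)\in\mathcal C_\kappa$.
> 2. *Closed-loop step.* For $l=1,\dots,L$, run the experiments $r_l(x,K_jx)$ for $x\in X$. Start round $j+1$ as soon as $\theta_j$ is rejected.
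> 3. If no rejection occurs, return $K_j$.

**Theorem 2.** Let Assumptions 1–3 hold with $\kappa\ge1+2\gamma(1+\varepsilon)^2$, where $\gamma\ge1$ and $\varepsilon\in(0,1]$. With a smallest $\gamma$-test set, Algorithm 2 solves Problem 1 using at most

$$\big(1+2.2\,d\ln(R/\varepsilon)\big)\,L\,N_S(\gamma)\tag{6}$$

experiments. Every experiment has its successor in $\lambda S$.

*Proof:* Fix a round and write $F_j=F(\theta_j,K_j)$. Suppose that level $l$ is completed without rejection. On its samples, the predictions of $\theta_j$ and of any consistent $\theta$ differ by at most $2+2\varepsilon$. By (2),

$$r_l\|F(\theta,K_j)-F_j\|\le2\gamma(1+\varepsilon).\tag{7}$$

For $l=L$, this inequality and (3) prove correctness.

Next, let $\Delta=F(\theta^*,K_j)-F_j$. At the first level, $r_1\|\Delta\|\le2\le\kappa-1$. At any later level that is reached, (7) for the preceding level gives $r_l\|\Delta\|\le2\gamma(1+\varepsilon)^2\le\kappa-1$. Since $r_lx\in S$, the experiment is admissible and

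$$x^+=F_j(r_lx)+r_l\Delta x+w\in F_jS+\kappa W\subset\lambda S.$$

Finally, the sets $\Theta_j$ are convex and nested, and a rejection gives $\theta_j\notin\Theta_{j+1}$. Every model in $\theta^*+(\varepsilon/R)(\Theta-\theta^*)$ belongs to $\Theta$ and predicts within $2\varepsilon$ of $\theta^*$, so it is never rejected. By Lemma 3, at most $2.2\,d\ln(R/\varepsilon)$ rounds end in rejection. If $d=0$, none does. This proves (6). ∎

We now remove the resets. As in the online phase of [1], suppose that an initial gain $K_0\in\mathcal K$ is available. We require

$$F(\theta,K_0)S+\kappa W\subset S\qquad\text{for all }\theta\in\Theta.\tag{8}$$

This gain need not attain the target $\lambda$. Compute $(\theta_j,K_j)$ by Step 1 of Algorithm 2, and recompute them whenever $\theta_j$ is rejected. At time $t$, apply

$$u(t)=\big((1-\sigma_t)K_0+\sigma_tK_j\big)x(t),\tag{9}$$

where $\sigma_t$ is the largest number in $[0,1]$ for which $\theta z(t)+W\subset S$ holds for all currently consistent $\theta$.

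**Theorem 3.** Let Assumptions 1–3 and (8) hold with $\kappa\ge1+2\gamma(1+\varepsilon)$, where $\gamma\ge5$ and $\varepsilon\in(0,1]$. Put

$$k=\big\lceil\max\{16n/\gamma^2,\ 6+2\log_2\log_2(\gamma R)\}\big\rceil.$$

For every $x(0)\in S$ and every disturbance sequence, (9) keeps $x(t)\in S$ and $u(t)\in U$ for all $t$. At all but at most $(1+2.2\,d\ln(R/\varepsilon))\gamma^{2k}$ times,

$$x(t+1)\in F_tx(t)+(1+2\varepsilon)W\subset\lambda S\quad\text{for some }F_t\in\mathcal C_\kappa.\tag{10}$$

*Proof:* By (8), the admissible values of $\sigma_t$ form a closed set containing $0$. Safety follows because $\theta^*$ is always consistent. If $\sigma_t=1$ and no rejection occurs, (10) holds with $F_t=F(\theta_j,K_j)$. The number of rounds is bounded as in Theorem 2, so it remains to count the times with $\sigma_t<1$ in one round.

By convexity, $\theta_jz+\kappa W\subset S$ for every value of the weight in (9). Hence, if $\sigma_t<1$, some consistent $\theta$ satisfies $\|(\theta-\theta_j)z(t)\|_W\ge\kappa-1$. Otherwise, compactness would allow a larger weight.

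Choose $h$ of dual norm one that attains this norm, and set

$$\ell(z)=\frac{h^\top(\theta-\theta_j)z}{2+2\varepsilon}.$$

Then $\ell(z(t))\ge\gamma$ and $|\ell|\le R$ on $S\times U$. Moreover, $|\ell|\le1$ on the earlier samples of the round, since they did not reject $\theta_j$.

All samples of the round lie in the sum of the graphs of $K_0$ and $K_j$, which has dimension at most $2n$. By Lemma 4, there are at most $\gamma^{2k}-1$ times with $\sigma_t<1$. Adding one possible rejection per round completes the proof. ∎

## VI. Fundamental Limits

The lower bounds below hold even if the learner may return an arbitrary feedback law $S\to U$. They also apply to data from a single trajectory in $S\times U$, which is a special case of our experiments. The indistinguishability arguments are in the spirit of [8]–[11].

**Theorem 4.** Let $S=-S$ and $W$ satisfy Assumption 1. Let $\alpha=\max_{w\in W}\|w\|_S$, and suppose that $\kappa=\lambda/\alpha\ge2$. There are an input set and a CMZ prior satisfying Assumptions 1–3, with $R=2\kappa$, for which every learner needs at least $N_S(\kappa-1)$ experiments.

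*Proof:* Choose $w^\circ\in W$ with $\|w^\circ\|_S=\alpha$. Take $U=\kappa W$ and

$$\Theta=\Big\{[\,w^\circ\delta^\top\ \ I\,]:\ \max_{x\in S}|\delta^\top x|\le\kappa\Big\}.$$

The gain $K=-w^\circ\delta^\top$ is admissible and gives the closed loop $0\in\mathcal C_\kappa$. Also $\|\theta z\|_W\le2\kappa$ on $\Theta\times(S\times U)$.

Let the true system have $\delta=0$, and let all disturbances vanish. Suppose that the learner stops after fewer than $N_S(\kappa-1)$ experiments. Its states $x_t$ do not form a $(\kappa-1)$-test set. By separation and scaling, there is a $\delta$ with

$$|\delta^\top x_t|\le1\ \text{ for all }t,\qquad g:=\max_{x\in S}\delta^\top x\in(\kappa-1,\kappa].$$

The models given by $\delta$ and $-\delta$ are both consistent. At a state attaining $g$, any input $u$ has the possible successors $u\pm(g+1)w^\circ$. Half their difference has $S$-norm $(g+1)\alpha>\lambda$, so they cannot both lie in $\lambda S$. ∎

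Let $T^*(S,\kappa,R)$ be the optimal cost of Problem 1, maximized over all $m,U,W,\Theta$ that satisfy Assumptions 1–3 with the bound $R$. Theorems 1 and 4 give the following characterization.

**Corollary 1.** Let $S=-S$, $\kappa>3$, $R\ge2\kappa$ and $0<\varepsilon\le\kappa-3$. Then

$$N_S(\kappa-1)\ \le\ T^*(S,\kappa,R)\ \le\ \Big(1+2.2\,n^2\ln\big(1+2R/\varepsilon\big)\Big)\,N_S\!\Big(\frac{\kappa-1-\varepsilon}{2}\Big).$$

In particular, for $\kappa\ge8$, Lemma 2 gives

$$\frac{n}{2\kappa^2}-\ln2\ \le\ \sup_S\,\ln T^*(S,\kappa,R)\ \le\ O\Big(\frac{n\ln\kappa}{\kappa^2}+\ln n+\ln\ln R\Big).$$

The shape of the safe set is therefore decisive. For a cross-polytope, $N_S(1)=n$, and the cost is polynomial in $n$ and $\ln R$ at every fixed margin above $3$. For a cube, the worst-case cost is exponential in $n$ at every fixed margin.

**Theorem 5.**

(a) For every $\kappa\in[1,3)$, there is an instance satisfying Assumptions 1–3, with a CMZ prior, for which no finite number of experiments solves Problem 1.

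(b) For every $\kappa>3$ and every $m$, there is an instance with $n=1$ that satisfies Assumptions 1–3 except for the convexity of $\Theta$, and that needs at least $\frac12e^{m\lambda^2/(8\kappa^2)}-1$ experiments. The same bound holds for a matrix zonotope prior if the margin is promised only for the true system.

*Proof:* (a) We may assume $\kappa\ge2$. Choose $k$ with $\kappa+2/k<3$, and put $\alpha=\lambda/(\kappa+2/k)$. Let $x=(\xi,y)\in\mathbb R\times\mathbb R^k$, $S=[-1,1]^{k+1}$, $U=[-1,1]^k$ and $W=\alpha S$. The disturbance-free dynamics are

$$\xi^+=0,\qquad y^+=a\xi+\Pi u,\qquad\Pi=I-\mathbf1\mathbf1^\top/k,$$

with prior $a\ge0$, $\mathbf1^\top a=2\alpha$. The gain $u=-a\xi$ gives $y^+=(2\alpha/k)\mathbf1\xi$, so Assumption 3 holds.

Let the disturbance in $y$ be $(\alpha\mathbf1-a)\xi$, and let the disturbance in $\xi$ be zero. These are admissible, and the observations do not depend on $a$. Hence $\Sigma=\Theta$ after any number of experiments.

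At $x=(1,0)$, every input has $(\Pi u)_i\ge0$ for some $i$. The model $a=2\alpha e_i$ then has a possible successor with $y_i^+\ge3\alpha>\lambda$.

(b) This adapts the construction of [10], [11]. Let $\alpha=\lambda/\kappa$, $S=[-1,1]$, $W=\alpha S$ and $U=[-1,1]^m$. Consider

$$x^+=2x+\tfrac2m s^\top u+w,\qquad s\in\{\pm1\}^m.$$

The gain $u=-sx$ gives margin $\kappa$. The prior may be this finite set, or its convex hull with the true system at a vertex.

Answer each of the first $T$ experiments with $x^+=2x$, and suppose that the learner has stopped by then. Let $u_1,\dots,u_T$ be its inputs, and let $u_0$ be the value of its feedback law at $x=1$. If $T+1<\frac12e^{m\alpha^2/8}$, Lemma 1 gives an $s$ with $|\frac2ms^\top u_t|<\alpha$ for $t=0,\dots,T$. The answers are valid for this system, but the returned law admits the successor $2+\frac2ms^\top u_0>1$.

If the learner has not stopped, the same choice of $s$ for $u_1,\dots,u_T$ gives a valid run with more than $T$ experiments. ∎

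## VII. Comparison with Conventional Learning

We finish with an analytical example in which feedback between open-loop and closed-loop learning saves exponentially many experiments. A *predetermined* design may use the prior, but fixes all $z_t$ before any measurement.

**Theorem 6.** Fix $\kappa>3$ and $\lambda\in(0,1]$. For every $k\ge3$, there is an instance satisfying Assumptions 1–3, with $n=k+2$, $m=k+1$ and a matrix zonotope prior with $2k$ generators, such that:

(a) Algorithm 2 solves Problem 1 with $O(k^2\ln^2k)$ safe experiments.

(b) Every predetermined design, safe or not, needs at least $\frac12e^{k\lambda^2/(32\kappa^2)}$ experiments, whatever synthesis method follows it.

*Proof:* Let $x=(\xi,y,\eta)\in\mathbb R\times\mathbb R^k\times\mathbb R$ and $u=(v,\nu)\in U=[-1,1]^{k+1}$. Let $S$ be the unit $\ell_1$ ball. Let $W$ be the box with half-width $\alpha=\lambda/(2\kappa)$ in $\eta$ and $\alpha/(k+1)$ in the other coordinates, so that $\kappa W\subset\lambda S$. The disturbance-free dynamics are

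$$\xi^+=0,\qquad y^+=a\xi-v,\qquad\eta^+=b^\top v-2\nu,$$

with prior $a\in[-1,1]^k$ and $b\in[-2/k,2/k]^k$. The admissible gain $v=a\xi$, $\nu=b^\top a\,\xi/2$ gives the zero closed loop. Thus Assumption 3 holds.

For (a), apply Theorem 2 with $\gamma=1$, $X=\{e_1,\dots,e_n\}$, $d=2k$, $R=4\kappa(k+1)/\lambda$ and a sufficiently small fixed $\varepsilon$.

For (b), suppose that the design is shorter than stated. Lemma 1 gives $s\in\{\pm1\}^k$ with $|\frac2ks^\top v_t|<\alpha$ for all $t$. Let the true parameters be $a=s$ and $b=0$, with zero disturbances. The two models with $a=s$ and $b=\pm2s/k$ are then consistent.

At $x=(1,0,0)$, safety requires $\|s-v\|_1\le1$, so $s^\top v\ge k-1$. The two predictions of $\eta^+$ differ by at least $4(k-1)/k>2$. They cannot both lie in $[-1,1]$. ∎

**Remark 3.** Direct learning without the equality constraints of [1] can fail for every data length. Let $X^0$ and $X^1$ collect the sampled states and their successors. The unrefined closed-loop set consists of the matrices $(X^1-W^0)V$, where $X^0V=I$ and the columns of $W^0$ range freely over $W$. Its set of successors from $x$ is $X^1Vx+(1+\|Vx\|_1)W$.

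Take $S=[-1,1]^n$ and $W=(\lambda/\kappa)S$, with all sampled states in $S$. Contractivity requires $1+\|Vx\|_1\le\kappa$ on $S$. For a uniformly random vertex $s$, Khintchine's inequality [23] gives

$$\mathbb E\|Vs\|_1\ge\frac1{\sqrt2}\sum_t\|V_{t,:}\|_2\ge\frac{\operatorname{tr}(X^0V)}{\sqrt{2n}}=\sqrt{n/2}.$$

This design therefore needs $\kappa\ge1+\sqrt{n/2}$, whereas Theorems 1 and 2 need only $\kappa>3$.

## VIII. Conclusion

Suppose that every model in a convex prior admits a safe gain with disturbance margin above $3$, and that the state can be reset. The cost of certifying a safe gain is then governed by the geometry of the safe set, and the inputs and unknown parameters enter only through $\ln R$. Coupling open-loop and closed-loop learning makes all experiments safe, at a price linear in the dimension of the prior up to logarithms. Neither result needs boundary-visiting disturbances or an excitation assumption.

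Three questions remain open: closing the factor of two in the margin in Corollary 1, attaining the bound (5) with only safe experiments, and obtaining a comparable bound along a single trajectory.
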